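# Nearly Optimal Fault Tolerance for Small-Alphabet Automata in Recurrent Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin and Giles studied three kinds of faults in second-order recurrent networks that implement deterministic finite-state automata (DFAs): neurons stuck at zero, weights stuck at zero, and perturbed weights. We determine the joint cost of tolerating all three, up to factors $n^{o(1)}$, for DFAs with $n$ states and $n^{o(1)}$ input symbols. Consider real-time networks with $N$ neurons and $W$ weights, $N\le W\le N^2$, read out by a two-thirds vote. Up to such factors, every such DFA can be protected against $f$ dead neurons, $F$ dead weights and relative weight errors $\varepsilon$ if and only if

$$n\lesssim W,\qquad f\lesssim N,\qquad F\lesssim W,\qquad \varepsilon\lesssim 1,\qquad nF^2\Big(\frac FW+\varepsilon\Big)^2\lesssim N^2W .$$

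The construction works with hard-limiting or sigmoidal neurons, even if an adversary moves the faults at every step. Necessity is proved for hard-limiting neurons with arbitrary real weights. It holds for moving faults over two or more symbols, and for permanent faults over at least $2\log_2n$ symbols.

## 1 INTRODUCTION

Densely connected neural networks are often expected to survive damage because no single component is essential. Omlin and Giles [17] examined this expectation for second-order recurrent neural networks (SORNNs) that implement DFAs. Their designs tolerate $f$ dead neurons by using on the order of $fn$ neurons. They concluded from a restricted class of encodings that replication is unavoidable, and asked whether higher-order weights would do better.

We answer the general design question: which amounts of damage can be tolerated with given numbers of neurons and weights? The five conditions in the abstract are necessary up to logarithmic factors (theorem 4.1). They are sufficient when each holds with a factor $n^{o(1)}$ to spare (theorem 5.2). Write $\rho=F/W$ for the fraction of dead weights. The last condition then becomes

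$$\rho\,(\rho+\varepsilon)\ \lesssim\ \Big(n\cdot\frac{W}{N^2}\Big)^{-1/2}. \tag{1}$$

Under the assumptions stated in the abstract, this has three consequences.

1. Replication is far from optimal. A network with $n^{1/2+o(1)}$ neurons and weights accurate to $n^{-1/4}$ can lose any $\sqrt n$ neurons and any $n^{3/4}$ weights at every step.
2. Density limits fault tolerance. A sparse network can lose a fraction $n^{-o(1)}$ of its weights. For a fully connected network the best guarantee is a fraction $n^{-1/4+o(1)}$, *however many neurons it has*. Against moving faults, higher-order weights do not improve this exponent.
3. Perturbations and dead weights compete. As $\varepsilon$ grows from $n^{-1/4}$ to $n^{-o(1)}$, the fraction of dead weights that a fully connected network can tolerate falls to $n^{-1/2+o(1)}$.

Fault-free simulation of automata was studied in [1]. With a constant slowdown, $O(\sqrt n)$ neurons suffice for binary alphabets [12, 13]. Protection by replication goes back to von Neumann [20]; see [16] for a recent analysis. Distributed encodings of automata with noisy weights were studied numerically in [9]. Polynomial codes protect general computations [18], even against an almost linear number of adversarial errors [3]. They also protect complete networks of processors against moving link faults [10]. A processor, however, can inspect each incoming link separately, whereas a neuron sees only a sum. This restriction leads to (1), which to our knowledge is new in both directions.

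Sections 2 and 3 define the networks and their faults. Section 4 proves the necessary conditions, and section 5 gives the matching design. We close with a comparison of designs and some open questions.

## 2 AUTOMATA AND NETWORKS

A DFA $M=\langle\Sigma,Q,q_1,Q_+,\delta\rangle$ has $m$ input symbols, $n$ states, a start state $q_1$, accepting states $Q_+$ and a transition function $\delta$, which we extend to strings. Throughout, $2\le m\le n$ and $n$ exceeds an absolute constant. We write $\log$ for $\log_2$, and $[\,\cdot\,]$ for the truth value of a condition.

A SORNN starts from a binary vector $S^0$ and reads one symbol $a_t$ per step:

$$S_i^{t}=h\Big(b_i+\sum_j w_{ija_t}S_j^{t-1}\Big). \tag{2}$$

The discriminant is either *hard-limiting*, $h(x)=[x>0]$, or *sigmoidal*, $h(x)=1/(1+e^{-x})$. The number of weights is the number of nonzero $w_{ija}$. There is one weight per triple $(i,j,a)$, so the parallel wires of [17, section 7.1] are not part of the model.

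A single output neuron could itself fail. As in [20], we therefore designate a nonempty set of *response neurons*. A string is *classified correctly* if, after its last symbol, at least two thirds of them give the right answer. An output above $1/2$ means acceptance.

## 3 FAULT MODELS

We use the three fault models of [17] together. Let $0\le\varepsilon\le1/2$. At each step:

1. every weight and bias may be multiplied by its own factor in $[1-\varepsilon,1+\varepsilon]$;
2. the outputs of at most $f$ neurons may be replaced by zero (also at time 0);
3. at most $F$ weights may be replaced by zero.

The faults are *permanent* if the same ones occur at all steps. They are *transient* if they may change from step to step. Their choice may depend on the network and on the whole input string.

**Definition 3.1** *A network implements $M$ with tolerance $(f,F,\varepsilon)$ if it classifies every string correctly under all such transient faults.*

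## 4 LIMITS OF FAULT TOLERANCE

We show that a few faults can force a network to agree with a small random sample of itself. A tolerant network still answers correctly, so the sample must contain a description of the language. The general idea that robustness permits compression appears, for a different kind of robustness, in [4].

### 4.1 Sampling the Inputs of a Neuron

Dead weights can only remove terms from a sum. We therefore need an estimate that does not overshoot, even when the terms have very different sizes.

**Lemma 4.1** *Let $u_1\ge\dots\ge u_d>0$ have sum $U$, and let $U^{(c)}$ be their sum without the $c$ largest terms. Let $0<p\le1$, $0<\rho\le1$ and $\lambda>0$, and put*

$$\gamma=\frac\varepsilon2+\frac\rho8,\qquad \kappa=\Big\lceil\frac\lambda\gamma\Big\rceil,\qquad c=\Big\lceil\frac{\rho d}2+\frac{4\kappa}p\Big\rceil .$$

*Keep each term independently with probability $p$. Discard the $\kappa$ largest terms kept (all of them if there are fewer), and let $\hat U$ be the remaining sum divided by $(1+\gamma)p$. With probability at least $1-2e^{-\lambda}$,*

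$$(1-\varepsilon)U^{(c)}\le\hat U\le U. \tag{3}$$

**Proof:** Let $X_j$ count the terms kept among the first $j$. Since $e^x-1-x\le x^2$ for $|x|\le1$, both sequences $\exp(\pm\gamma(X_j-pj)-\gamma^2pj)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-\lambda}$ we have $|X_j-pj|\le\gamma pj+\kappa$ for all $j\le d$. In that case

$$j\ \ge\ \frac{X_j-\kappa}{(1+\gamma)p}\ \ge\ (1-2\gamma)j-\frac{2\kappa}p\ \ge\ (1-\varepsilon)j-\frac c2\ \ge\ (1-\varepsilon)(j-c).$$

Take positive parts, substitute $j=|\{l:u_l>z\}|$, and integrate over $z>0$. The first, second and last expressions give $U$, $\hat U$ and $(1-\varepsilon)U^{(c)}$. ∎

### 4.2 Sampling a Network

**Theorem 4.1** *Suppose that every $n$-state DFA over $\Sigma$ is implemented with tolerance $(f,F,\varepsilon)$ by a hard-limiting SORNN with at most $N$ neurons and $W$ weights. Then $f<N$, $F<W$, and*

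$$n=O(W\log^2n),\qquad nF^2\Big(\frac FW+\varepsilon\Big)^2=O(N^2W\log^6n), \tag{4}$$

*with absolute constants. If $m\ge2\log n$, tolerance to permanent faults already implies these conclusions.*

**Proof:** Put $T=\lfloor\log n\rfloor-1$. Choose two-element sets $\Sigma_1,\dots,\Sigma_T\subseteq\Sigma$, pairwise disjoint if $m\ge2\log n$. The set of strings $X=\Sigma_1\cdots\Sigma_T$ has more than $n/4$ elements. Every subset of $X$ is accepted by a DFA with at most $n$ states, consisting of a binary tree and a rejecting sink.

If all neurons or all weights could fail, the answer would be constant on $X$. Hence $f<N$ and $F<W$.

*Counting circuits.* We use circuits with layers $0,\dots,T$. Layer 0 holds constant bits, and layer $T$ has one gate. A wire from layer $t-1$ to layer $t$ has a real weight and a label in $\Sigma_t$. It is *active* if its source is 1 and its label is the $t$-th input symbol. A gate discards the $\kappa$ largest active weights of each sign, by absolute value. It multiplies the sum of the others by a fixed constant, adds its bias, and applies the hard limiter. Ordinary gates are the case $\kappa=0$.

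We claim the following. If every Boolean function on $X$ agrees on a fraction at least $0.6$ of $X$ with such a circuit having at most $E$ wires, then

$$n=O(E\log n). \tag{5}$$

We count as in [5], and may assume $1\le E\le n$. After isolated gates other than the output are removed, there are $n^{O(E)}$ choices for the graph, the labels, the initial bits, and the signs and order of the weights. Fix these, together with the behavior on $X$ of all earlier layers. On each string, the argument of a gate with $e$ incoming wires is then a known linear form in its $e+1$ parameters. These $|X|$ forms give at most $(|X|+1)^{e+1}$ patterns of outputs. Thus the circuits compute $n^{O(E)}$ functions. By Hoeffding's inequality, each of them has agreement at least $0.6$ with at most a fraction $e^{-|X|/50}$ of all functions. This proves (5).

Unroll a fault-free network for $T$ steps and take its best response neuron as the output. This gives a circuit with at most $TW$ wires, so (5) yields the first bound in (4).

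For the second bound assume $F>0$. Take $\rho=F/W$ and $\lambda=3\ln n$ in lemma 4.1, and set

$$p=\frac{10\kappa NT}{F}=O\Big(\frac{N\log^2n}{F(\rho+\varepsilon)}\Big).$$

It suffices to prove $n=O(p^2W\log^2n)$. This is already known if $p>1$ and is trivial if $p^2W>n$, so we exclude both cases. Since $p\ge N/W$, we then have $pN\le p^2W\le n$.

*Choosing the faults.* Fix a language contained in $X$ and a tolerant network for it. Choose independent sets of neurons $J_0,\dots,J_{T-1}$, each containing every neuron independently with probability $p$. Let $J_T$ consist of one independent, uniformly random response neuron.

For a fixed string in $X$ we construct a faulty run step by step. Suppose $S^{t-1}$ has been determined from $J_0,\dots,J_{t-2}$. For a neuron $i$, consider the weights $w_{ija_t}$ with $S_j^{t-1}=1$. Let $U$ and $V$ be the sums of the absolute values of the positive and of the negative ones. Form the estimates $\hat U$ and $\hat V$ using the sample $J_{t-1}$. The *prediction* for $i$ is $[b_i+\hat U-\hat V>0]$.

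Call $i$ *unlucky* at time $t$ if (3) fails for $U$ or $V$. This has probability at most $4n^{-3}$. An unlucky neuron receives no faults. Every other neuron is forced to follow its prediction, as follows.

- If the prediction is 1, delete the $c$ largest terms of $V$ and multiply its other terms by $1-\varepsilon$. The net input becomes $b_i+U-(1-\varepsilon)V^{(c)}\ge b_i+\hat U-\hat V>0$.
- If the prediction is 0, do the same to $U$. The net input becomes $b_i+(1-\varepsilon)U^{(c)}-V\le b_i+\hat U-\hat V\le0$.

Let $W_a$ be the number of weights for symbol $a$. The number of deletions at step $t$ is at most

$$\frac{\rho W_{a_t}}2+\frac{5\kappa N}p=\frac{\rho W_{a_t}}2+\frac F{2T}\le F.$$

If the sets $\Sigma_t$ are disjoint, different steps use different weights, and these bounds sum to at most $F$. The faults then form one permanent pattern. In either case the run is admissible, so the neuron in $J_T$ is correct with probability at least $2/3$.

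*The sampled circuit.* Form the circuit with layers $J_0,\dots,J_T$ whose gates compute the predictions. This circuit does not depend on the string. It agrees with the faulty run unless some member of some $J_t$ is unlucky at time $t$. Since $J_t$ is independent of which neurons are unlucky at time $t$, that event has probability at most $4(TpN+1)n^{-3}<0.01$.

The expected number of wires is at most $(T-1)p^2W+2pN\le2Tp^2W$. It exceeds $200Tp^2W$ with probability at most $0.01$. Averaging over $X$, some sample gives a circuit with at most $200Tp^2W$ wires and agreement at least $2/3-0.02>0.6$. Now (5) gives $n=O(p^2W\log^2n)$. ∎

### 4.3 Higher-Order Weights

Suppose that the sum in (2) runs over $\ell$-tuples of neurons, with each weight multiplying the product of their outputs. There are then $N^{\ell+1}$ possible weights per symbol.

**Corollary 4.1** *If hard-limiting networks of this kind with $N$ neurons implement all $n$-state DFAs over $\Sigma$ with tolerance $(0,\rho N^{\ell+1},\varepsilon)$, then $n\rho^2(\rho+\varepsilon)^2=O(\ell\log^4n)$.*

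**Proof:** As before $\rho<1$, and we may assume $\rho>0$. Sample tuples instead of neurons, at rate $p=Y/N^\ell$, where $Y=10\kappa/\rho$. For $t<T$, let $J_t$ consist of the members of the tuples sampled at time $t$. The same forcing rule deletes at most $\rho N^{\ell+1}/2+5\kappa N/p=\rho N^{\ell+1}$ weights per step.

Represent each sampled product by a conjunction with $\ell$ incoming wires. The count leading to (5) is unaffected, and the expected number of wires is $O(T\ell Y^2)$. We may assume $\ell Y^2\le n$. The expected size of $J_t$ is then at most $n$, and the bound on unlucky neurons still holds. If $p>1$, the unrolled network itself has $O(T\ell Y^2)$ wires. In both cases (5) gives $n=O(\ell Y^2\log^2n)$, which is the claim. ∎

## 5 FAULT-TOLERANT DESIGN

The network keeps many copies of a short record of the current DFA state. It uses them to read one row of an encoded transition table, and decodes a new record from that row. The table is packed into the weights in two ways. Superposition stores $k$ rows in the same weights, at the price of requiring accuracy about $k^{-1/2}$. A geometric arrangement then lets $s$ such banks of weights share the same neurons, with no further demand on accuracy.

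### 5.1 Cells and Units

Put

$$\Lambda=\exp\sqrt{\ln n\,\ln(m\ln n)},\qquad r=\Big\lceil\sqrt{\ln n/\ln(m\ln n)}\Big\rceil,\qquad L=4r+16 .$$

If $m=n^{o(1)}$, then $\Lambda=n^{o(1)}$. The notation $O^*(\cdot)$ hides an absolute constant power of $\Lambda$. Each of $n^{1/r}$, $(8r)^r$, $m^L$ and $\log n$ is $O^*(1)$.

The design has real parameters satisfying

$$1\le k_0\le D\le\min(P_0,n),\qquad P_0D\ge n,\qquad R_0\ge1. \tag{6}$$

We round them as follows. Let $P_1=\min(P_0,n)$. Let $K$ be the least power of two with $K\ge2r\lceil P_1^{1/r}\rceil$, so that $K=O^*(1)$. Let $\mathbb F$ be the field of order $K$, and fix a subset $I$ of size $\lceil P_1^{1/r}\rceil$.

Take $\lceil P_0/n\rceil$ copies of $\mathbb F^r$, called *sheets*. Their points are called *cells*. The number $P$ of cells satisfies $P_0\le P=O^*(P_0)$.

Let $k=K^{r-d}$ be the largest power of $K$ not exceeding $k_0$. A *module* consists of the $k$ cells of a sheet that share their first $d$ coordinates. We label the modules of a sheet by integer vectors $g\in\{0,\dots,K-1\}^d$. Finally, put $s=\lceil D/k\rceil\le K^d$ and $R=\lceil R_0\rceil$.

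A *unit* is a group of $R$ neurons with a common bias. Its *activity* is their mean output. A *connection* of weight $w$ between two units consists of all $R^2$ weights between them, each equal to $w/R$.

A *gate* is a Boolean threshold function with integer weights and a bias in $\frac12+\mathbb Z$. For all gates used below, the absolute values of the weights and bias sum to at most some $B=O^*(1)$, with $B\ge1$. Put $\tau=1/(32B)$. A unit *holds* a bit if its activity is within $\tau$ of that bit.

One integer parameter $A$ remains. It will be a sufficiently large constant power of $\Lambda$, rounded up. Until it is fixed, the factors hidden by $O^*$ do not depend on it. Put $\nu=A^{-4}$, and assume

$$f\le\nu PR,\qquad F\le\nu P\sqrt k\,R^2,\qquad \varepsilon\le\nu/\sqrt k. \tag{7}$$

For sigmoidal neurons we multiply all weights and biases by a gain $H$ such that $e^{-H/(8A)}\le\zeta$, where $\zeta=\nu/(ks)$. All quantities below are measured before this scaling.

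Consider one step of a unit $v$ whose inputs have activities $z_{v'}$. Let $F_v$ be the number of dead weights entering it, and let $\sigma_v$ be its fraction of dead neurons. Define

$$a_v=b_v+\sum_{v'}w_{vv'}z_{v'},\qquad \pi_v=\varepsilon\Big(|b_v|+\sum_{v'}|w_{vv'}|z_{v'}\Big),\qquad d_v=\frac{F_v}{R^2}\max_{v'}|w_{vv'}| .$$

Let $z_v^\circ$ be its new activity before the dead neurons are set to zero. Its actual activity lies in $[z_v^\circ-\sigma_v,z_v^\circ]$.

**Lemma 5.1** *If $|a_v|\ge\pi_v+\mu$ with $\mu\ge1/(4A)$, then $|z_v^\circ-[a_v>0]|\le2d_v/\mu+\zeta$. Over any set of units whose incoming connections have absolute weight at most $w$,*

$$\sum_v\sigma_v\le\nu P,\qquad \sum_vd_v\le\nu P\sqrt k\,w .$$

**Proof:** Perturbations change the input of each neuron by at most $\pi_v$. Dead weights change it by at most $d_v$ on average over the unit. They therefore change it by $\mu/2$ or more for at most a fraction $2d_v/\mu$ of the neurons. Every other neuron has an output within $\zeta$ of $[a_v>0]$. The two sums are bounded by (7). ∎

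We also use two facts about an $a\times b$ matrix of independent uniform signs [19, theorems 4.4.5 and 4.6.1]. Each holds with probability at least $1-2e^{-t^2}$. Its operator norm is $O(\sqrt a+\sqrt b+t)$. If $a\ge b$, all its singular values are $\sqrt a\pm O(\sqrt b+t)$.

### 5.2 Encoding the Transition Table

Fix $s$ distinct vectors in $\{0,\dots,K-1\}^d$, called *banks*. Since $sk|I|^r\ge DP_1\ge n$, we can give each state its own *address* $(\beta,i,j)$. It consists of a bank $\beta$, a row $i\in\{0,1\}^{\log k}$ and a column $j\in I^r$. Each coordinate of $\beta$ and $j$ is written in a one-hot code.

The *record* $\mathrm{rec}(q)$ consists of the bit $[q\in Q_+]$ and the addresses of $\delta(q,a)$ for all $a\in\Sigma$. It has $O^*(1)$ bits. The *register* of the network has one unit for each record bit in every cell.

Fix a string $u\in\Sigma^{L-1}$ and a position in the record. For each $(\beta,i)$ define a function on $I^r$. Its value at $j$ is that bit of $\mathrm{rec}(\delta(q,u))$, where $q$ has address $(\beta,i,j)$. Unused addresses get the value 0.

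Interpolate this function by a polynomial over $\mathbb F$ of total degree at most $r(|I|-1)\le K-2$. Compose the polynomial with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1. We obtain a codeword $\Phi_{\beta,i}:\mathbb F^r\to\{0,1\}$. A univariate polynomial of degree at most $K-2$ sums to zero over $\mathbb F$, so

$$\Phi_{\beta,i}(j)=\bigoplus_{t\in\mathbb F\setminus\{0\}}\Phi_{\beta,i}(j+tp)\qquad\text{for every }p\in\mathbb F^r. \tag{8}$$

This is the familiar decoding of polynomials along lines [6].

Write the table $\Phi$ as the exclusive or of two *shares*, the first of which is uniformly random. Each share $\Psi$ is then uniformly random on its own. For a module $g$ and a bank $\beta$, define $k\times k$ matrices by

$$Z^{g,\beta}_{pi}=2\Psi_{\beta,i}(p)-1,\qquad C^{g,\beta}_{py}=\frac1k\sum_iZ^{g,\beta}_{pi}(-1)^{\langle y,i\rangle}.$$

Here $p$ ranges over the module and $y$ over $\{0,1\}^{\log k}$. All inner products are taken over the integers. Fourier inversion gives

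$$\sum_yC^{g,\beta}_{py}(-1)^{\langle y,i\rangle}=Z^{g,\beta}_{pi}. \tag{9}$$

All sheets use the same shares, so there are $n^{O(1)}$ matrix entries in total. We have $\|C^{g,\beta}\|=\|Z^{g,\beta}\|/\sqrt k$. By the norm bound, Hoeffding's inequality and a union bound, we can fix the shares so that in every case

$$\|C^{g,\beta}\|=O^*(1),\qquad |C^{g,\beta}_{py}|=O^*(k^{-1/2}). \tag{10}$$

### 5.3 Reading the Table Without Weight Conflicts

Banks that share neurons must not disturb each other. A similar difficulty, called a weight conflict, defeats the encodings considered in [17]. We resolve it with Behrend's sphere argument [7]. The resulting wiring is a variant of the dense graphs made of large induced matchings that have been used for shared communication channels [2, 8].

Reading takes two layers, the *senders* and the *readers*. Each sheet has a sender $(x,c,y,e)$ for all

$$x\in\{0,\dots,2K-1\}^d,\qquad 0\le c\le2dK^2,\qquad y\in\{0,1\}^{\log k},\qquad 0\le e\le\log k,$$

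where $c$ and $e$ are integers. Its intended value at the address $(\beta,i,j)$ is

$$\big[(1+\log k)(\langle x,\beta\rangle-c)+\langle y,i\rangle\ge e\big]. \tag{11}$$

This value is 0 if $\langle x,\beta\rangle<c$, and it is $[\langle y,i\rangle\ge e]$ if $\langle x,\beta\rangle=c$. For every cell and address bit we add an *echo* sender, whose intended value is that bit. There are $P'=O^*(P)$ senders in all, and the intended value of each is a gate in the address bits.

On symbol $a$, a sender uses the part of the register that contains the address of $\delta(q,a)$. It applies the affine form of its gate to the average of this part over its own set of

$$\Delta=\min\Big(P,\ \Big\lceil\frac{(P+P')ks}{\tau\nu P}\Big\rceil\Big)\ \ge\ ks$$

cells, which may lie in any sheets. We choose these sets with the following property.

> (S) For every set of at most $\tau P$ cells, at most $\nu P/(ks)$ senders have more than $3\tau\Delta$ of their cells in it.

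This is automatic if $\Delta=P$. Otherwise, choose the sets independently at random. For a fixed set of cells, a sender exceeds the bound with probability at most $e^{-\tau\Delta}$, by Chernoff's bound for sampling without replacement [11]. A fixed collection of more than $\nu P/(ks)$ senders all exceed it with probability at most $e^{-(P+P')}$. There are at most $2^{P+P'}$ pairs of sets to consider, so (S) can be achieved.

The *port* of bank $\beta$ in module $g$ is the integer

$$\alpha_g(\beta)=\|\beta\|^2+(dK^2+1)\langle g,\beta\rangle .$$

It determines both $\|\beta\|^2$ and $\langle g,\beta\rangle$. It is bounded by $O^*(1)$, and it is linear in the one-hot address bits.

Fix $u\in\Sigma^{L-1}$. For each share belonging to $u$, each cell $p$ in a module $g$, and each port $\alpha$, there is a reader with bias 0. For every bank $\beta'$ with $\alpha_g(\beta')=\alpha$ and all $y,e$, it has a connection

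$$\text{from the sender }\big(g+\beta',\ \langle g+\beta',\beta'\rangle,\ y,\ e\big)\text{ of its sheet, with weight }\lambda_eC^{g,\beta'}_{py}.$$

Here $\lambda_0=1$ and $\lambda_e=2(-1)^e$ for $e\ge1$, so that $\sum_e\lambda_e[t\ge e]=(-1)^t$ for integers $0\le t\le\log k$.

Each cell also has an *address reader* for every address bit. This reader has bias $-1/2$, and weight $1/k$ from each of the $k$ echoes of that bit in its module.

The two layers have $O^*(P)$ units and $O^*(Pks/\nu)$ connections. For a given address $(\beta,i,j)$, call the address readers and the readers at the ports $\alpha_g(\beta)$ *selected*.

**Lemma 5.2** *Suppose the senders read a part of the register that holds the address $(\beta,i,j)$ in all but $\tau P$ cells. Two steps later, in all but $O^*(\nu)P$ cells $p$, the selected readers hold this address and the bits $\Psi_{\beta,i}(p)$ of all shares belonging to $u$.*

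**Proof:** First suppose that all senders have their intended values. Let $\beta'\ne\beta$ have the same port as $\beta$ in module $g$. Then

$$\langle g+\beta',\beta\rangle-\langle g+\beta',\beta'\rangle=\langle\beta',\beta\rangle-\|\beta'\|^2=-\tfrac12\|\beta-\beta'\|^2<0 .$$

By (11), all senders that module $g$ uses for $\beta'$ are silent. Only the bank $\beta$ contributes to a selected share reader, and by (9) its net input is $Z^{g,\beta}_{pi}=\pm1$. An address reader has net input $\pm1/2$, with the correct sign.

Now allow faults, and let $\chi_v$ be the intended value of sender $v$. Apart from the exceptions in (S), each sender sees averages within $4\tau$ of the address bits. Its input $a_v$ is then within $4\tau B=1/8$ of the intended input, and $\pi_v\le\nu B\le1/8$. Its connections have absolute weight at most $B/(ks)$. Lemma 5.1 with $\mu=1/4$ gives

$$\sum_v|z_v^\circ-\chi_v|\le\frac{\nu P}{ks}+\frac{8\nu PB}{s\sqrt k}+\zeta P'=O^*\Big(\frac{\nu P}{s\sqrt k}\Big). \tag{12}$$

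A dead neuron cannot switch a silent sender on. We can therefore write $z_v=\chi_v+\phi_v-\psi_v$, where

$$|\phi_v|\le|z_v^\circ-\chi_v|,\qquad 0\le\psi_v\le\sigma_v,\qquad \psi_v=0\ \text{ whenever }\chi_v=0 .$$

We treat the two errors separately.

A sender is connected to at most $s$ modules. By (10), its outgoing connections have total absolute weight $O^*(s\sqrt k)$. Hence (12) shows that the quantities $\sum_v|w_{v'v}||\phi_v|$, summed over all readers $v'$, total $O^*(\nu)P$.

The error $\psi$ is supported on senders with $\chi_v=1$. Among these, the selected readers of module $g$ see only their own echoes and senders with $x=g+\beta$. The relevant matrix is thus block diagonal, with one block per module. By (10), each block has norm $O^*(1)$. Since $\|\psi\|_2^2\le\nu P$, the resulting errors in the reader inputs have squared sum $O^*(\nu)P$.

For a selected reader $v'$, we also have $\sum_v|w_{v'v}|\chi_v=O^*(\sqrt k)$. Therefore $\pi_{v'}\le O^*(\nu)+\sum_v|w_{v'v}||\phi_v|$.

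By Markov's inequality, all but $O^*(\nu)P$ selected readers have $a_{v'}$ within $1/8$ of its intended value and $\pi_{v'}\le1/8$. Their connections have absolute weight $O^*(k^{-1/2})$. By lemma 5.1, their output errors sum to $O^*(\nu)P$. Since $1/\tau=O^*(1)$, only $O^*(\nu)P$ of these errors exceed $\tau$. ∎

### 5.4 Protecting Gates Against Dead Weights

The row that has been read must now be decoded. A unit with few incoming connections can be cut off by about $R^2$ dead weights, whereas (7) allows about $\sqrt k\,R^2$ dead weights per cell. We therefore spread every signal over its module. We use the truncated random frame expansion that underlies Kashin representations [15].

Call a layer of gates *regular* if each cell has the same number $O^*(1)$ of inputs and has $O^*(1)$ gates, each input feeds $O^*(1)$ gates, and each module takes its inputs from $O^*(1)$ modules.

**Lemma 5.3** *A regular layer can be implemented by two layers with $O^*(A^4P)$ units and $O^*(A^4Pk)$ connections. For any activities of the input units, all but $O^*(A^{-2})P$ gates have the following property. If the bits held by some of the gate's inputs determine its value regardless of the other inputs, then two steps later its unit holds that value.*

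**Proof:** Let $z\in[0,1]^\ell$ list the input activities in one module, where $k\le\ell=O^*(k)$. Choose an $A^2\ell\times\ell$ sign matrix $\Gamma$ such that

$$\Big\|\frac{\Gamma^{\mathsf T}\Gamma}{A^2\ell}-\mathrm{Id}\Big\|=O(1/A),\qquad \|\Gamma_J\|^2=O(\ell\log A)$$

for every submatrix $\Gamma_J$ with at most $2\ell$ rows. A random sign matrix has both properties with positive probability. This follows from the two facts in section 5.1 and a union bound over at most $(eA^2/2)^{2\ell}$ sets of $2\ell$ rows.

Put $\xi=\Gamma z/\sqrt\ell$ and $\Gamma^*=\Gamma^{\mathsf T}/(A^2\sqrt\ell)$. Then $\|\Gamma^*\|=O(1/A)$ and $\|\xi\|^2\le2A^2\ell$. Let $\bar\xi$ be $\xi$ with its entries clipped to $[-A,A]$. The set $J$ of clipped entries has at most $2\ell$ elements, so

$$\|\Gamma^*\bar\xi-z\|\le\|\Gamma^*\xi-z\|+\frac{\|\Gamma_J\|^2\|z\|}{A^2\ell}=O(\sqrt\ell/A). \tag{13}$$

The first layer has a unit with net input $\xi_l-\theta$ for each row $l$ of $\Gamma$ and each of the $2A^2$ levels

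$$\theta=(c+\tfrac12)/A,\qquad c\in\mathbb Z,\quad -A^2\le c<A^2 .$$

From the activities $z_{l,\theta}$ of these units define $\tilde\xi_l=-A+A^{-1}\sum_\theta z_{l,\theta}$ and $\tilde z=\Gamma^*\tilde\xi$. The second layer has one unit per gate. Its net input is the affine form of the gate applied to the vectors $\tilde z$, which is an affine function of the first layer. The size bounds follow from regularity.

In the first layer, connections have absolute weight at most $k^{-1/2}$, and $\pi_v=O^*(\nu A)\le1/(4A)$. For each $l$, at most one level is closer than $1/(2A)$ to $\xi_l$. At all other levels, lemma 5.1 bounds the output error by $8Ad_v+\zeta+\sigma_v$. Thus

$$\tilde\xi=\bar\xi+e'+e'',\qquad \|e'\|_\infty\le2/A,\qquad \|e''\|_\infty\le2A,\qquad \sum_{\text{modules}}\|e''\|_1=O^*(\nu A^3)P .$$

Since $\nu=A^{-4}$, both $\sum\|e'\|_2^2$ and $\sum\|e''\|_2^2$ are $O^*(P)$. Together with (13), this gives

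$$\sum_{\text{modules}}\|\tilde z-z\|_2^2=O^*(A^{-2})P .$$

Hence only $O^*(A^{-2})P$ gates have an input at which $\tilde z$ and $z$ differ by more than $\tau$.

Consider any other gate whose value is determined by held bits. With these bits substituted, its affine form has the correct sign and absolute value at least $1/2$ for all Boolean values of the other inputs. By convexity, the same holds for all values in $[0,1]$. Thus $a_v$ has the correct sign and $|a_v|\ge1/2-2\tau B\ge3/8$.

The connections entering this unit have absolute weight at most $B/\sqrt k$. Their absolute weights and the absolute bias sum to $O^*(A\sqrt k)$, so $\pi_v\le1/8$. By lemma 5.1 and Markov's inequality, only $O^*(\nu)P$ such units fail to hold their value. ∎

### 5.5 Network Construction

The readers are followed by a decoder with $2r+7$ regular layers of gates. It acts within each sheet, and copies the address bits forward as long as they are needed. A parity takes two layers: the first compares the sum of its inputs with $1,2,\dots$, and the second tests the alternating sum of the results.

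1. **Selection** (five layers). Each cell computes the bits $[\alpha_g(\beta)\ge\alpha]$ and copies its readers. It forms the conjunction of each reader at port $\alpha$ with $[\alpha_g(\beta)\ge\alpha]$ and the negation of $[\alpha_g(\beta)\ge\alpha+1]$. It then takes the disjunction over ports, and the parity of the two shares. Cell $p$ now has $\Phi_{\beta,i}(p)$ for every record position.
2. **Shifting** ($2r$ layers). In round $l=1,\dots,r$, cell $p$ takes the data of cell $p+j_l\mathbf e_l$, where $\mathbf e_l$ is the $l$-th coordinate vector. To do so, it forms for every $t\in\mathbb F$ the conjunction of its own bit $[j_l=t]$ with the data of $p+t\mathbf e_l$, and then takes the disjunction over $t$. After all rounds, cell $p$ has $\Phi_{\beta,i}(j+p)$.
3. **Decoding** (two layers). Cell $p$ takes the parity of the data in the cells $tp$, $t\ne0$. By (8), it obtains $\Phi_{\beta,i}(j)$.

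We implement these layers by lemma 5.3. Counting the senders as layer 1 and the readers as layer 2, we get $L$ layers. We identify layer $L$ with the register.

A pass through the layers takes $L$ steps, during which $L$ symbols arrive. We keep up with the input by look-ahead, as in pipelined state machines [14]. For $2\le l\le L$, make one copy of layer $l$ for each string $u\in\Sigma^{L-l}$. The weights for symbol $a$ are as follows.

- The senders read the address of the $a$-successor from the register.
- Copy $u$ of layer 2 reads the senders, using the shares that belong to $au$.
- For $l>2$, copy $u$ of layer $l$ reads copy $au$ of layer $l-1$.

No bias depends on $a$, so this is a SORNN. The response neurons are those in the register units for the acceptance bit.

**Theorem 5.1** *There is an absolute constant $c$ with the following property, where $\eta=\Lambda^{-c}$. For all parameters satisfying (6), every $n$-state DFA over $\Sigma$ has a hard-limiting and a sigmoidal implementation with at most $P_0R_0/\eta$ neurons, at most $P_0DR_0^2/\eta$ weights, and tolerance*

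$$\big(\eta P_0R_0,\ \ \eta P_0\sqrt{k_0}\,R_0^2,\ \ \eta/\sqrt{k_0}\big).$$

**Proof:** Let $q(t)$ be the DFA state after $t$ symbols. We show that, under (7), the register at time $t$ holds $\mathrm{rec}(q(t))$ in all but $\tau P$ cells.

Assume this at time $t$. At time $t+1$ the senders read the address of $q(t+1)$. For $2\le l\le L$, follow the copy $a_{t+l+1}\cdots a_{t+L}$ of layer $l$ at time $t+l$. These copies form one pass through the layers, using the shares for $a_{t+2}\cdots a_{t+L}$. The intended result of the pass is $\mathrm{rec}(q(t+L))$.

Call a cell *bad* in the reader layer or in a layer of gates if one of its units fails to hold its intended bit. Unselected readers and their copies are disregarded, since the gates they feed are forced to 0 by the port bits.

By lemma 5.2, the reader layer has $O^*(\nu)P$ bad cells. By lemma 5.3, each layer of gates adds $O^*(A^{-2})P$ bad cells to those that inherit errors. Operations inside a cell do not spread errors. In a shifting round, the results in cell $p$ are determined by the cells $p$ and $p+j_l\mathbf e_l$, so the number of bad cells at most doubles. The final parity multiplies it by at most $K$. The register thus has at most

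$$K2^rL\cdot O^*(A^{-2})P=O^*(A^{-2})P$$

bad cells at time $t+L$. We fix $A$ as a constant power of $\Lambda$ large enough to make this at most $\tau P$ and to meet the earlier requirements.

It remains to start the induction at times $0,\dots,L-1$. Initialize the register to $\mathrm{rec}(q_1)$, and the senders to their intended values for the address of $q_1$. To initialize copy $u$ of layer $l$, where $2\le l<L$, take reader values that present any one address together with constant codewords for the bits of $\mathrm{rec}(\delta(q_1,u))$. Run these values to layer $l$ with hard limiters and no faults, and use the result as the initial state. The register at each time $1,\dots,L-1$ is then the end of a pass whose first steps were fault-free. The same estimates apply to these passes.

In a unit that holds its bit, at most a fraction $2\tau$ of the neurons give the wrong answer. Hence at least a fraction $1-3\tau>2/3$ of the response neurons are correct at all times.

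Copying the layers costs a factor $O(Lm^L)=O^*(1)$. The network therefore has $O^*(PR)$ neurons and $O^*(PksR^2)$ weights. Since $P_0\le P=O^*(P_0)$, $ks\le2D$ and $k_0/K<k\le k_0$, the stated bounds follow from (7). ∎

### 5.6 Choice of Parameters

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Suppose that $N\le W\le N^2$ and*

$$n\le\frac W{\Lambda^C},\qquad f\le\frac N{\Lambda^C},\qquad F\le\frac W{\Lambda^C},\qquad \varepsilon\le\frac1{\Lambda^C},\qquad nF^2\Big(\frac FW+\varepsilon\Big)^2\le\frac{N^2W}{\Lambda^C}.$$

*Then every $n$-state DFA over $\Sigma$ has a hard-limiting and a sigmoidal implementation with at most $N$ neurons, at most $W$ weights, and tolerance $(f,F,\varepsilon)$.*

**Proof:** With $\eta$ from theorem 5.1, put $N'=\eta N$, $W'=\min(\eta W,N'^2)\ge\eta^2W$ and $\rho=F/W'$. For $C$ large enough, we have $N'\le W'\le N'^2$ and

$$n\le W',\qquad f\le\eta N',\qquad \rho+\varepsilon\le\eta,\qquad nF^2(\rho+\varepsilon)^2\le\eta^4N'^2W'. \tag{14}$$

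Choose

$$D=\max\Big(1,\frac{\sqrt{nW'}}{N'}\Big),\qquad R_0=\frac{W'}{N'D},\qquad P_0=\frac{N'}{R_0},\qquad k_0=\min\Big(D,\frac{\eta^2}{\varepsilon^2}\Big),$$

with $k_0=D$ if $\varepsilon=0$. Then $P_0R_0=N'$ and $P_0DR_0^2=W'$.

We check (6). Since $R_0=\min(W'/N',\sqrt{W'/n})$, we have $R_0\ge1$ and $P_0D\ge n$. From $W'\le N'^2$ we get $D\le\min(P_0,\sqrt n)$. From $\varepsilon\le\eta$ we get $k_0\ge1$.

The bounds $f\le\eta P_0R_0$ and $\varepsilon\le\eta/\sqrt{k_0}$ are immediate. The last two conditions in (14) give $\rho(\rho+\varepsilon)\le\eta^2/D$. If $k_0=D$, this implies $\rho\le\eta/\sqrt D$. Otherwise it implies $\rho\le\eta^2/(\varepsilon D)$. In both cases $\rho\le\eta\sqrt{k_0}/D$, that is, $F\le\eta P_0\sqrt{k_0}R_0^2$. Theorem 5.1 now applies. ∎

**Corollary 5.1** *Let $m=n^{o(1)}$ and $\varepsilon\le\Lambda^{-C}$. The least number of hard-limiting neurons that suffices to implement every $n$-state DFA with tolerance $(f,F,\varepsilon)$ is*

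$$\Big(\sqrt n+f+n^{1/8}\sqrt F+n^{1/4}\sqrt{\varepsilon F}\Big)\,n^{\pm o(1)},$$

*uniformly in $f$, $F$ and $\varepsilon$. If $m\ge2\log n$, the same formula holds for permanent faults.*

**Proof:** Apply theorem 5.2 with $W=N^2$, and theorem 4.1 with $W=mN^2$. ∎

## 6 SUMMARY

For alphabets of size $n^{o(1)}$, we have determined up to factors $n^{o(1)}$ how many hard-limiting neurons and weights are needed to tolerate transient faults of the three kinds in [17]. The same answer holds for permanent faults once there are $2\log n$ symbols. Table 1 compares three points of the trade-off with two earlier designs.

| design | # neurons | # weights | # faulty neurons | # faulty weights |
|---|---|---|---|---|
| replicated networks [17] | $Rn$ | $Rn$ | $R$ | $R$ |
| orthogonal encoding [17] | $Rn$ | $R^2n$ | $R$ | $R^2$ |
| sparse, $\varepsilon=\Lambda^{-C}$ | $Rn$ | $Rn$ | $Rn$ | $Rn$ |
| dense, $\varepsilon=\Lambda^{-C}$ | $R\sqrt n$ | $R^2n$ | $R\sqrt n$ | $R^2\sqrt n$ |
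| dense, $\varepsilon=n^{-1/4}$ | $R\sqrt n$ | $R^2n$ | $R\sqrt n$ | $R^2n^{3/4}$ |

Table 1: **Size and Worst-Case Tolerance.** Here $m=n^{o(1)}$, $R\ge2$ is arbitrary, and factors $n^{o(1)}$ are omitted. The last three rows follow from theorem 5.2.

Our networks use signed weights and keep several unfinished transitions in their state. They therefore lie outside the class of encodings covered by the impossibility argument in [17]. They show that second-order weights already suffice to avoid the cost of replication.

Several questions remain open. The construction tolerates fractions $n^{-o(1)}$ of faulty components and perturbations of size $n^{-o(1)}$; we have not reached constants. The bounds do not match for alphabets of polynomial size. The lower bound does not cover sigmoidal neurons with exact real outputs. Nor does it cover permanent faults over a fixed alphabet, where a network uses the same weights repeatedly and might be able to locate the dead ones.
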